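# Risk-preference information that survives a later portfolio decision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Third-order stochastic dominance (TSD) is used to discard portfolios and assets that second-order dominance (SSD) retains. We determine when this screening remains valid if another portfolio decision follows. The setting is expected utility of total wealth, with finitely many states and a later decision whose states are independent of the current ones. For frictionless arbitrage-free later markets we prove a dichotomy. TSD screening is valid for all prudent decision makers and all state probabilities if and only if the market is series–parallel, that is, its payoffs are those of a scenario tree in which every node is complete or untraded. These are also exactly the markets that always preserve decreasing absolute risk aversion. Copies of any other market, with suitable probabilities and no floor on wealth, make some linear-plus-exponential utility function imitate any given risk-averse one arbitrarily well on a bounded range. Across such later markets, no higher order of dominance can safely discard more than SSD. We also characterize the smooth prudent utility functions that pass on prudence in every frictionless market. For bounded later problems with given probabilities and a unique expected-value-maximizing payoff, we characterize when screening is valid.

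*Keywords:* Portfolio decision analysis; Stochastic dominance; Incomplete preference information; Induced utility; Scenario trees

## 1. Introduction

Organizations that allocate resources to projects or securities can rarely state their risk-preferences as a single utility function. They can often accept qualitative assumptions, such as risk aversion and prudence (convex marginal utility; Kimball, 1990). Second- and third-order stochastic dominance (SSD, TSD; Hadar & Russell, 1969; Whitmore, 1970) turn these assumptions into recommendations. Liesiö, Kallio, & Argyris (2023) develop models that generate the SSD- and TSD-efficient frontiers and use them to rule out individual assets. Prudence matters a great deal in their application, where only 15 of 49 industries appear in the TSD-efficient portfolios they generate.

Such recommendations treat the portfolio decision as the last one. Usually it is followed by another round of project proposals or another investment period. Liesiö et al. (2023) suggest extending their models to scenario trees, but later opportunities are often not known well enough to be modelled. The current return is then evaluated by an *induced* utility function, namely the best expected utility attainable later from each level of wealth. This function need not have the properties the decision maker has accepted. We therefore ask (i) which later decisions leave TSD screening of the current decision valid, and (ii) how much of the stated preference information can still be used after the others.

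Earlier work gives partial answers. First, there are sufficient conditions. Hyperbolic absolute risk aversion (HARA) is reproduced by frictionless portfolio choice (Mossin, 1968). Prudence and decreasing absolute risk aversion (DARA) are preserved by taking expectations and by optimally dividing a budget (Pratt, 1964; Carroll & Kimball, 1996), and thus by complete markets (Gollier, 2001; see Xia, 2011, for continuous time). Second, there are counterexamples. Roy & Wagenvoort (1996) show that DARA can be lost with one risky asset, and Bell (1988a) observes that a later discrete choice can destroy risk aversion. Third, there are characterizations for other properties. Kramkov & Sîrbu (2006) identify the markets, and separately the utility functions, for which terminal risk tolerance can always be replicated. Mostovyi, Sîrbu, & Zariphopoulou (2021) show that those markets preserve complete monotonicity of the *inverse* marginal utility. To our knowledge, neither the markets that preserve prudence or DARA nor the extent of the failure in the remaining markets has been determined.

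This paper settles both matters for finite frictionless markets, with the state probabilities allowed to vary. Prudence and DARA are always inherited exactly in the series–parallel markets (Theorem 1). Repeating any other market can erase all the information beyond monotonicity and concavity, provided that wealth has no floor (Theorem 2). Following the two-sided pattern of Kramkov & Sîrbu (2006), we also show that HARA functions are the only smooth, strictly risk-averse and prudent utility functions that pass on prudence in every market (Theorem 3).

The failure does not depend on a special choice of probabilities. Suppose the later problem is a given bounded polyhedral one with a unique expected-value-maximizing payoff. Then TSD screening is valid only if that payoff is optimal for every prudent decision maker (Theorem 4). Moreover, for any convex current problem and any tolerance, there is one bounded later problem for which TSD-efficient strategies start near every point of the SSD-efficient frontier (Theorem 5).

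Section 2 sets up the model. Section 3 treats frictionless markets, Section 4 constrained later decisions, and Section 5 efficient frontiers. Section 6 concludes, and Appendix A contains the proofs.

## 2. Portfolio selection followed by a later decision

Utility functions are defined on $\mathbb R$, except in Section 3.3. We use the following nested sets:

- $U^1$ consists of the continuous non-decreasing functions.
- $U^2$ consists of the concave members of $U^1$.
- $U^3$ consists of the *prudent* members of $U^2$, those with a convex derivative.
- $U^D$ consists of the DARA members of $U^3$, those whose derivative is log-convex or identically zero.

A *linex* function $u(x)=x-b\exp(-ax)$, with $a,b>0$ (Bell, 1988b), belongs to $U^D$. Its derivatives alternate in sign, so it respects stochastic dominance of every order.

All random variables take finitely many values. We write $X\succeq^d X'$ if $\mathbb E[u(X)]\ge\mathbb E[u(X')]$ for all $u\in U^d$. An alternative is *efficient* if no feasible alternative strictly dominates it. The vector of ones is $e$, and $x_+=\max\{x,0\}$.

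The current decision is modelled as in Liesiö et al. (2023). Asset weights are chosen from a bounded set

$$\Lambda=\{\lambda\in\underline\Lambda\mid A\lambda\le b\},\qquad \underline\Lambda=\mathbb R^m\ \text{ or }\ \{0,1\}^m. \tag{1}$$

The return $R^\lambda$ has state-specific values $r\lambda$, and every state has positive probability.

After observing this return, the decision maker faces a *later problem*. It has a finite set of states $N$, which are independent of the current states and have probabilities $p_i>0$. It also has a non-empty set $C\subseteq\mathbb R^N$ of feasible payoffs. We take $C$ to be a linear subspace, a polytope or a finite set. The last two cases arise when the later decision is itself of the form (1). The *induced utility function* is

$$V(w)=\sup_{y\in C}\sum_{i\in N}p_i\,u(w+y_i), \tag{2}$$

and the decision maker ranks current portfolios by $\mathbb E[V(R^\lambda)]$. Statements about $V$ refer to the cases in which it is finite. If $u\in U^2$, then $V\in U^1$. If in addition $C$ is convex, then $V\in U^2$.

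**Definition 1.** Screening of order $d$ is *safe* for a utility function and a later problem if $X\succeq^dX'$ implies $\mathbb E[V(X)]\ge\mathbb E[V(X')]$.

The following standard observation reduces safety to the shape of $V$.

**Lemma 1.** *Let $u\in U^2$ and $d\in\{2,3\}$. Screening of order $d$ is safe if and only if $V\in U^d$.*

Thus SSD screening is safe ahead of every convex later problem. TSD screening can fail even with moderate numbers.

**Example 1.** Let $X$ pay 1 or 3 with probabilities $3/4$ and $1/4$. Let $X'$ pay 0 or 2 with probabilities $1/4$ and $3/4$. Then $X\succeq^3X'$ (Menezes, Geiss, & Tressler, 1980). A prudent decision maker with $u(x)=x-(-x)_+^2/4$ can later take any share $\mu\in[0,1]$ of a venture paying $8$ or $-4$ with equal probabilities. For $w\ge0$, her optimal share is $\min\{1,(w+2)/4\}$. The values of $V$ at $0,1,2,3$ are therefore $1/2,\ 2,\ 7/2,\ 39/8$. Hence $\mathbb E[V(X)]=87/32<88/32=\mathbb E[V(X')]$, and she strictly prefers the dominated alternative.

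## 3. Screening ahead of a frictionless market

A *market* is a subspace $L\subset\mathbb R^N$ that is orthogonal to some strictly positive probability vector $q$. Its elements are the net gains from positions financed at zero interest, and the existence of $q$ expresses absence of arbitrage. The attainable wealth vectors form the space $M=\mathbb Re+L$. The price $\pi(x)=q^Tx$ of $x\in M$ does not depend on the choice of $q$. Throughout this section, $C=L$.

Multi-period trading is a special case. Let $L^0$ be a market with $k$ states, and let $L^1,\dots,L^k$ be markets on disjoint sets $N_1,\dots,N_k$. Trading first in $L^0$, and then in $L^j$ after outcome $j$, gives the market

$$L^0[L^1,\dots,L^k]=\{y\mid \text{there is } a\in L^0 \text{ with } y|_{N_j}\in a_je+L^j \text{ for all } j\}. \tag{3}$$

The root node is *untraded* if $L^0=\{0\}$ and *complete* if $\dim L^0=k-1$.

### 3.1. Markets in which TSD screening is safe

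**Definition 2.** A market is *series–parallel* if it can be built from one-state markets by repeated use of (3) with untraded or complete root nodes.

In such a tree each risk can be hedged either perfectly or not at all, much as in the partially complete markets of Smith & Nau (1995). The definition concerns only the payoff space, so the tree need not match the actual timing of trades. The next property does not refer to a tree at all.

**Definition 3.** A *bet* is a non-zero, non-negative vector in $M$. A market has the *betting property* if, for every $x\in M$ with $\pi(x)>0$, some bet has its support in $\{i\mid x_i>0\}$.

**Theorem 1.** *The following are equivalent for a market $L$.*

1. *$L$ is series–parallel.*
2. *For all probabilities $p$ and all $u\in U^3$, we have $V\in U^3$. That is, TSD screening is safe.*
3. *For all probabilities $p$ and all $u\in U^D$, we have $V\in U^D$.*
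4. *For all probabilities $p$ and all linex $u$, we have $V\in U^3$.*
5. *$L$ has the betting property.*

That statement 1 implies statements 2 and 3 is essentially known (Carroll & Kimball, 1996; Gollier, 2001). The contribution is the converse, which has two steps.

The first step produces a kink. For $\xi\in e+L$, let $S=\{i\mid\xi_i\le0\}$ and consider the linear program

$$G(h)=\max\Big\{\sum_{i\notin S}q_iz_i\ \Big|\ z\in he+L,\ \ z_i\ge0\ \ \forall\, i\in S\Big\}. \tag{4}$$

The vector $he$ is feasible when $h\ge0$, and $h\xi$ is feasible when $h\le0$. The objective equals $h-\sum_{i\in S}q_iz_i\le h$, so the maximum is attained. By homogeneity,

$$G(h)=\alpha h\ \ \text{for } h\ge0,\qquad G(h)=\beta h\ \ \text{for } h\le0,\qquad 0<\alpha\le1\le\beta. \tag{5}$$

We call $\xi$ an *obstruction* if no vector in $e+L$ vanishes on $S$. In that case $\alpha<1$, so $G$ has a kink. Every market without the betting property has an obstruction, and the next lemma transfers its kink to induced utility functions.

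**Lemma 2.** *For each $\xi\in e+L$ there is a sequence of linex functions $u_K$ with the following property. For every $t\in\mathbb R$ there are weights $\omega_i^K>0$ and constants $c^K$ such that*

$$\lim_{K\to\infty}\Big(\sup_{y\in L}\sum_{i\in N}\omega^K_i\,u_K(w+y_i)-c^K\Big)=G(w-t)\qquad\forall\, w\in\mathbb R.$$

The second step recovers a tree from the betting property by means of the characterization of read-once Boolean functions (Gurvich, 1977; Karchmer, Linial, Newman, Saks, & Wigderson, 1993). This step is a close relative of the classical characterizations of series–parallel networks and matroids (Duffin, 1965; Brylawski, 1971), from which we take the name.

To illustrate, consider one asset with net payoffs $(-1,1,2)$ and $q=(3,1,1)/5$. Then $\xi=(2,0,-1)$ is an obstruction, with $\alpha=0.9$ and $\beta=1.2$. In general, a market with one risky asset is series–parallel exactly when the asset has one positive and one negative payoff value, besides possibly zero.

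The condition is also easy to test. One checks whether $L$ or $M$ is a direct sum over a partition of the states, which can be read from a reduced row echelon form, and then repeats the test on the parts. Generic markets with $1\le\dim L\le|N|-2$ fail at the first step.

### 3.2. Collapse to SSD in all other markets

A small kink might suggest that most of the information in prudence survives. However, repeating the market makes the ratio $\alpha/\beta$ fall geometrically. In the limit one obtains the functions $\min\{w-t,0\}$ that generate SSD.

**Theorem 2.** *Let $L$ be a market that is not series–parallel. Let $v\in U^2$, let $I$ be a compact interval, and let $\varepsilon>0$. Then there exist a finite scenario tree with an untraded root and a copy of $L$ at every other non-terminal node, probabilities on this tree, and a linex utility function such that*

$$|aV(w)+b-v(w)|<\varepsilon\qquad\forall\, w\in I$$

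*for some $a>0$ and $b\in\mathbb R$. The conclusion persists when sufficiently wide bounds are imposed on the payoffs, so that $C$ is a polytope.*

For fixed $L$, $v$ and $I$, a tree of depth $O(\log(1/\varepsilon))$ suffices. Since induced utility functions in markets always belong to $U^2$, Theorem 2 identifies the strongest criterion that remains valid.

**Corollary 1.** *Let $L$ not be series–parallel. Then $\mathbb E[V(X)]\ge\mathbb E[V(X')]$ holds for all linex utility functions, all trees as in Theorem 2 and all probabilities if and only if $X\succeq^2X'$.*

Hence assuming DARA together with the sign restrictions of every order of dominance does not justify a single comparison beyond SSD, once such later markets are considered possible.

### 3.3. Decision makers for whom TSD screening is safe

Theorems 1 and 2 choose the utility function to suit the market. We now fix the utility function instead. To include power and logarithmic utility, we let $u$ be defined on an open interval $J$ and restrict (2) to payoffs that keep wealth in $J$. Recall that $u$ is HARA if its risk tolerance $T=-u'/u''$ is affine.

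**Theorem 3.** *Let $u\in C^3(J)$ satisfy $u'>0$, $u''<0$ and $u'''\ge0$. In any market, $V$ is three times continuously differentiable near each $w$ at which the supremum in (2) is attained.*

1. *If $u$ is HARA, then $V'''(w)\ge0$ at every such $w$, in every market and for all probabilities.*
2. *If $u$ is not HARA, then $V'''(w)<0$ at some such $w$, for some probabilities, in some market with four states and at most two risky assets.*

The first part is classical. The second part shows that no departure from HARA, however small, is safe in all markets.

## 4. Screening ahead of a constrained portfolio decision

We next consider later problems of the form (1), with their probabilities given. Screening is clearly safe if the same later payoff is optimal for everyone. Apart from ties in expected value, this is the only safe case.

**Theorem 4.** *Fix a later problem in which $y^*$ is the unique maximizer of expected value over $C$.*

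1. *If $C$ is a polytope, TSD screening is safe for all $u\in U^3$ if and only if $y^*\succeq^3y$ for all $y\in C$.*
2. *If $C$ is finite, SSD screening is safe for all $u\in U^2$ if and only if $y^*\succeq^2y$ for all $y\in C$.*

*The first part also holds under reinvestment, where current returns are positive, $C$ consists of strictly positive gross returns, and $wy_i$ replaces $w+y_i$ in (2).*

The proof examines the wealth level above which a suitable decision maker always chooses $y^*$. Just below it, the freedom to deviate adds a quadratic gain when assets are divisible, which violates prudence. When projects are indivisible the gain is linear, which violates concavity, as in Bell (1988a).

The reinvestment version applies to the 49-industry problem of Liesiö et al. (2023). They report one industry with the highest expected return and many other TSD-efficient portfolios. If that problem is to be faced in the next period, TSD screening in the current period is therefore unsafe for some prudent investor. This means that some dominance comparison is reversed. It does not establish that a particular excluded industry should be bought.

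For later project decisions, the counterpart of Corollary 1 is elementary, and only first-order dominance remains.

**Proposition 1.** *Consider later problems in which one project with two outcomes is accepted or rejected. Then $\mathbb E[V(X)]\ge\mathbb E[V(X')]$ holds for all such problems and all linex utility functions if and only if $X\succeq^1X'$.*

## 5. Efficient frontiers of two-stage problems

Corollary 1 lets the later problem vary. One might hope that a single known later problem could undo only a small part of the reduction achieved by TSD. This is not the case.

A *strategy* consists of a portfolio $\lambda\in\Lambda$ and a later payoff from $C$ for each current state. Strategies are compared by the distribution of total wealth.

**Theorem 5.** *Let $\Lambda$ in (1) be convex and let $\varepsilon>0$. There is a single later problem, with fixed probabilities and a polytope of payoffs, such that for every SSD-efficient portfolio $\tau\in\Lambda$ some TSD-efficient strategy has a current portfolio $\lambda$ with $\|r\lambda-r\tau\|<\varepsilon$.*

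If the columns of $r$ are linearly independent, closeness of returns implies closeness of weights. For small $\varepsilon$, every asset held in some SSD-efficient portfolio is then held in some TSD-efficient strategy. The weight ranges over these strategies also reach arbitrarily close to both ends of the SSD weight ranges. Thus one later problem can reverse all the additional asset exclusions obtained by moving from SSD to TSD.

## 6. Implications and conclusions

The order of dominance that can be used to screen a current decision depends on what the decision maker may be able to do later. For a prudent decision maker, the results can be summarized as follows.

| Later problems considered possible | Valid screening |
|---|---|
| Series–parallel markets | TSD, and DARA dominance if $u\in U^D$ |
| All trees built from untraded nodes and any one other market | SSD and nothing stronger |
| All bounded problems with divisible assets | SSD and nothing stronger |
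| All accept-or-reject project decisions | First-order dominance and nothing stronger |

Higher-order dominance remains valid for terminal decisions and for comparisons of complete strategies. The results thus give a concrete reason for the scenario-tree extension proposed by Liesiö et al. (2023). If later decisions are left out of the model, asset exclusions that rest on prudence need an assumption about those decisions.

Three limitations should be noted. First, Theorem 1 quantifies over all probabilities. A market that is not series–parallel can be safe for particular probabilities, for example when all expected gains are zero and nobody trades. Second, Theorems 2 and 5 and Proposition 1 are worst-case results. Their constructions use small probabilities, large stakes and no floor on wealth fixed in advance. Theorem 4 takes the later problem as given, but does not quantify the resulting loss. Third, all state-spaces are finite. Bounding the loss from TSD screening when later stakes are limited, and extending Theorem 1 to infinite state-spaces, are natural next questions.

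## Appendix A. Proofs

### A.1. Preliminaries and proof of Lemma 1

For $s=1,2,\dots$, let $P_s$ consist of the differentiable $u\in U^2$ for which $(u')^{1/s}$ is convex. Then $P_1=U^3$ and $\bigcap_sP_s=U^D$.

To verify the second identity, note first that a log-convex function has convex roots. Conversely, let $u\in\bigcap_sP_s$. If $u'(b)=0$ for some $b$, then $u'(x)\le((b-x)/(b-a))^su'(a)$ for all $a<x<b$ and all $s$, so $u'\equiv0$. Otherwise $\log u'=\lim_s s((u')^{1/s}-1)$ is convex.

Each $P_s$ is closed under positive linear combinations, because $(\sum_ja_jg_j^s)^{1/s}$ is convex whenever the $g_j$ are convex and non-negative and $a_j>0$.

Each $P_s$ is also closed under finite pointwise limits. If $u_k\to u$ with $u_k\in P_s$, then $u\in U^2$, and $u_k'\to u'$ on the dense set where $u$ is differentiable. The convex functions $(u_k')^{1/s}$ therefore converge locally uniformly to a convex function $g$, and $u'=g^s$. Here and below we use the fact that finite convex or concave functions converging to finite limits on a dense set converge locally uniformly (Rockafellar, 1970, Theorem 10.8).

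*Proof of Lemma 1.* If $V\in U^d$, safety holds by definition. Conversely, assume safety. The sure amount $w$ dominates an even chance of $w\pm h$, so the continuous function $V$ is concave. If $d=3$, translating and scaling the pair in Example 1 gives

$$V(w+3h)-3V(w+2h)+3V(w+h)-V(w)\ge0\qquad\forall\, w\in\mathbb R,\ h>0. \tag{6}$$

Every mollification of $V$ satisfies (6) and thus has a non-negative third derivative. Hence $V$ is a pointwise limit of members of $P_1$. ∎

### A.2. Proof of Lemma 2

Let $\eta=\frac12\min_{i\notin S}\xi_i>0$ and

$$u_K(x)=x-K^{-1}\exp\big(-K(x+K-\eta K)\big).$$

Given $t$, define

$$x^K=(t+K)\xi-Ke\in te+L,\qquad \omega_i^K=\frac{q_i}{u_K'(x_i^K)},\qquad c^K=\sum_i\omega_i^Ku_K(x_i^K).$$

With $h=w-t$, the expression in the lemma equals

$$G_K(h)=\sup_{z\in he+L}\sum_iq_if_i(z_i),\qquad f_i(z)=(1-\rho_i)z+\rho_i\,\frac{1-\exp(-Kz)}{K},$$

where $\rho_i\in(0,1)$ is determined by

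$$\frac{\rho_i}{1-\rho_i}=\exp\big(-K((t+K)\xi_i-\eta K)\big).$$

For $K\ge4|t|$, we have $\rho_i\le\exp(-\eta K^2/2)$ if $i\notin S$, and $1-\rho_i\le\exp(-\eta K^2)$ if $i\in S$. Also $f_i(z)\le z$, so $G_K(h)\le h$ is finite.

For the lower bound, let $z$ solve (4). Then $f_i(z_i)\to z_i$ for $i\notin S$, and $f_i(z_i)\ge0$ for $i\in S$. Hence $\liminf_K G_K(h)\ge G(h)$.

For the upper bound, linear programming duality gives a vector $\tilde q\ge0$ that equals $q$ outside $S$ and satisfies $\tilde q^Tz=G(h)$ for all $z\in he+L$. Its entries on $S$ are the multipliers of the sign constraints. Fix $\theta\in(0,1)$ and put

$$a_i=\frac{(1-\theta)\tilde q_i+\theta q_i}{q_i}>0.$$

For $i\notin S$ we have $a_i=1$, so $f_i(z)\le a_iz$. For $i\in S$,

$$\sup_z\{f_i(z)-a_iz\}=\frac1K\sup_y\big\{\rho_i(1-\exp(-y))-(a_i-1+\rho_i)y\big\}=O(1/K),$$

because $\rho_i\to1$ and $a_i-1+\rho_i\to a_i>0$. It follows that $G_K(h)\le(1-\theta)G(h)+\theta h+O(1/K)$. Let $K\to\infty$ and then $\theta\to0$. ∎

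### A.3. Proof of Theorem 1

**Statement 1 implies statements 2 and 3.** We show by induction on the tree that $u\in P_s$ implies $V\in P_s$. In a one-state market, $V=u$. For the market (3),

$$V(w)=\sup_{a\in L^0}\sum_j\bar p_jV_j(w+a_j),$$

where $\bar p_j=\sum_{i\in N_j}p_i$ and $V_j$ is induced by $L^j$ under the conditional probabilities. If $V$ is finite, so is each $V_j$, and $V_j\in P_s$ by induction. At an untraded node, $V$ is a positive combination of the $V_j$ and so belongs to $P_s$.

At a complete node with pricing probabilities $q$,

$$V(w)=\sup\Big\{\sum_j\bar p_jV_j(x_j)\ \Big|\ q^Tx=w\Big\}.$$

For $\delta>0$, the function $g_j(x)=V_j'(x)^{1/s}-\delta x$ is a convex decreasing bijection of $\mathbb R$, and so is its inverse. Put

$$V_j^\delta(x)=V_j(0)+\int_0^x(g_j(z))_+^s\,dz.$$

Then $V_j^\delta\le V_j$, and $V_j^\delta\to V_j$ pointwise as $\delta\to0$. The corresponding suprema $V^\delta$ therefore converge pointwise to $V$.

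Let $c_j=(q_j/\bar p_j)^{1/s}$. The function $H(y)=\sum_jq_jg_j^{-1}(c_jy)$ is again a convex decreasing bijection. At $w=H(y)$, the allocation $x_j=g_j^{-1}(c_jy)$ is feasible and satisfies $\bar p_j(V_j^\delta)'(x_j)=q_jy_+^s$. It is therefore optimal, and $y_+^s$ is a supergradient of $V^\delta$ at $w$. This supergradient is continuous in $w$, so $((V^\delta)')^{1/s}=(H^{-1})_+$, which is convex. Thus $V^\delta\in P_s$, and hence $V\in P_s$.

**Each of statements 2 and 3 implies statement 4.** This holds because linex functions belong to $U^D\subset U^3$.

**Statement 4 implies statement 5.** Suppose that the betting property fails. Among the violating vectors, choose $\xi$ whose set of positive coordinates is minimal, and scale it so that $\pi(\xi)=1$.

We claim that $\xi$ is an obstruction. Otherwise some $z\in e+L$ vanishes on $S$. This $z$ is not a bet, so it has a negative coordinate outside $S$. Its positive coordinates then form a proper subset of those of $\xi$. Hence $z$ also violates the betting property, contradicting minimality.

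Thus $G$ has a kink and $G\notin U^3$. By Lemma 2, with probabilities proportional to $\omega^K$, the function $G$ is a pointwise limit of positive affine transforms of functions induced by linex utilities. Since $U^3$ is closed under such limits, one of these induced functions is not in $U^3$.

**Statement 5 implies statement 1.** We use the following theorem (Gurvich, 1977; Karchmer et al., 1993).

> Let $\mathcal A$ be a family of non-empty subsets covering a finite set $N$, none of which contains another. Let $\mathcal B$ be the family of minimal sets that meet every member of $\mathcal A$. If $|A\cap B|=1$ for all $A\in\mathcal A$ and $B\in\mathcal B$, then the Boolean function $\bigvee_{A\in\mathcal A}\bigwedge_{i\in A}b_i$ can be written as an AND/OR formula in which each variable occurs exactly once.

If $|N|\ge2$, the outermost operation of this formula partitions $N$ into non-empty sets $N_1$ and $N_2$. If the operation is OR, each member of $\mathcal A$ lies within one part. If it is AND, each member of $\mathcal B$ does.

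Call a probability vector in $L^\perp$, possibly with zero entries, a *pricing vector*. Every pricing vector $c$ satisfies $c^Tx=\pi(x)$ on $M$. Let $\mathcal A$ be the family of minimal supports of bets.

Bets of minimal support generate the cone $M\cap\mathbb R^N_+$. They span $M$, because this cone contains the strictly positive vector $e$. In particular, $\mathcal A$ covers $N$. Likewise, pricing vectors of minimal support span $L^\perp$, because $q$ is strictly positive.

*Step 1: $\mathcal B$ is the family of minimal supports of pricing vectors.* Every bet has a positive price, so its support meets that of every pricing vector. Conversely, suppose that $B$ contains the support of no pricing vector. By Gordan's theorem of the alternative, some $y\in L$ is strictly negative on $B$. For large $k$, the vector $e+ky$ has price one and is negative on $B$. The betting property then gives a bet whose support misses $B$.

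*Step 2: $|A\cap B|=1$ for all $A\in\mathcal A$ and $B\in\mathcal B$.* Let $z$ be a bet with support $A$, and let $c$ be a pricing vector with support $B$. By minimality of $B$, every vector in $L^\perp$ supported in $B$ is a multiple of $c$. Hence no non-zero vector in $M^\perp=L^\perp\cap e^\perp$ is supported in $B$. The restriction map from $M$ to $\mathbb R^B$ is therefore onto.

Suppose that $A\cap B$ contains distinct states $i$ and $j$. Choose $x\in M$ that equals one at $i$ and zero on $B\setminus\{i\}$. Its price is $c_i>0$, so the betting property gives a bet $z'$ that vanishes on $B\setminus\{i\}$. Since $c^Tz'>0$, we have $z_i'>0$.

The vector $z-(z_i/z_i')z'$ has price $\sum_{l\in B\setminus\{i\}}c_lz_l\ge c_jz_j>0$, and all its positive coordinates lie in $A\setminus\{i\}$. The betting property now gives a bet supported in $A\setminus\{i\}$. This contradicts the minimality of $A$.

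*Step 3: induction on $|N|$.* The one-state case is trivial. For $|N|\ge2$, apply the quoted theorem.

In the OR case, $M=M_1\oplus M_2$ with $M_k\subseteq\mathbb R^{N_k}$. In particular, the indicators of both parts belong to $M$. Let $L^k=\{x\in M_k\mid\pi(x)=0\}$. Then $L=L^0[L^1,L^2]$, where $L^0$ is the complete two-state market with pricing probabilities $\sum_{i\in N_k}q_i$. Each $L^k$ has the betting property, as is seen by extending vectors by zero.

In the AND case, $L^\perp$ splits over the partition, and hence $L=L^1\oplus L^2$. This is (3) with an untraded root. To check the betting property of $L^1$, extend $x\in e+L^1$ by ones on $N_2$. Take a bet $z\in M$ supported where the extension is positive. Its restriction to $N_1$ belongs to $\pi(z)e+L^1$ and has a positive price, so it is the required bet. The same argument applies to $L^2$.

In both cases $L^1$ and $L^2$ are markets, priced by the normalized restrictions of $q$. They are series–parallel by induction, and so is $L$. ∎

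### A.4. Proof of Theorem 2

By Theorem 1 and its proof, $L$ has an obstruction $\xi$. Let $S$, $G$ and $\alpha<1$ be as in (4) and (5).

Put $L_1=L$. Obtain $L_{n+1}$ by trading once in $L$, stopping after outcomes in $S$, and continuing with a copy of $L_n$ after each outcome outside $S$. Equip these markets with the product pricing probabilities. Let $\xi^1=\xi$. Let $\xi^{n+1}$ equal $\xi_i$ at each $i\in S$, and $\xi_i\xi^n$ on the copy following each $i\notin S$. Then $\xi^n\in e+L_n$.

Let $G^{(n)}$ be the function (4) for $L_n$ and $\xi^n$, with slopes $\alpha_n\le1\le\beta_n$. The non-positive coordinates of $\xi^{n+1}$ are those in $S$ and those of the copies of $\xi^n$. Optimizing within each copy first gives

$$G^{(n+1)}(h)=\max\Big\{\sum_{i\notin S}q_iG^{(n)}(z_i)\ \Big|\ z\in he+L,\ \ z_i\ge0\ \ \forall\, i\in S\Big\}.$$

Since $G^{(n)}(z)\le\alpha_nz$ for every real $z$, we obtain $\alpha_{n+1}\le\alpha_n\alpha$. Consequently,

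$$0\le G^{(n)}(h)/\beta_n-\min\{h,0\}\le\alpha^nh_+. \tag{7}$$

Piecewise linear interpolation approximates $v$ on $I$ within $\varepsilon/3$ by a function

$$b_0+\sum_{k=1}^l\gamma_k\min\{w-t_k,0\},\qquad \gamma_k>0,\quad t_k\in I.$$

(If $v$ is constant on $I$, use one arbitrarily small coefficient.) By (7), for large $n$ each minimum can be replaced by $G^{(n)}(w-t_k)/\beta_n$ with a further total error below $\varepsilon/3$. The sum $\sum_k\gamma_k$ stays bounded as $\varepsilon\to0$, because $v$ is Lipschitz on $I$. Thus $n=O(\log(1/\varepsilon))$ suffices.

Now attach $l$ copies of $L_n$ to an untraded root. Apply Lemma 2 to the $k$th copy with $t=t_k$, and multiply the resulting weights by $\gamma_k/\beta_n$. The function $u_K$ is the same in all copies, since it does not depend on $t$. Normalize all the weights jointly to probabilities.

The optimization separates across the copies. A positive affine transform of $V$ therefore converges pointwise, as $K\to\infty$, to $b_0+\sum_k\gamma_kG^{(n)}(w-t_k)/\beta_n$. By concavity the convergence is uniform on $I$, which proves the first claim.

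Finally, intersect the payoff space with a cube $[-B,B]^N$. As $B\to\infty$, the induced concave functions increase pointwise to $V$, and hence converge uniformly on $I$. ∎

### A.5. Proof of Theorem 3

An optimal wealth vector $x\in we+L$ is characterized by $\sum_ip_iu'(x_i)y_i=0$ for all $y\in L$. Since $u''<0$, the implicit function theorem gives a twice continuously differentiable optimizer $x(w)$ nearby, with $x'\in e+L$ and $x''\in L$.

We have $V'=\sum_ip_iu'(x_i)$. Put $q_i=p_iu'(x_i)/V'$ and $T_i=T(x_i)$. Differentiating the first-order condition shows that $x'$ is the unique $\xi\in e+L$ satisfying

$$\sum_iq_i\,\xi_i\,y_i/T_i=0\qquad\forall\, y\in L \tag{8}$$

(cf. Kramkov & Sîrbu, 2006). Using (8) with $y=x'-e$ gives $V''=\sum_ip_iu''(x_i)(x_i')^2$. Differentiating again and using (8) with $y=x''$ gives

$$V'''=V'\sum_iq_i\,\frac{u'''(x_i)}{u'(x_i)}\,\xi_i^3. \tag{9}$$

If $T$ is affine, the vector with entries $\xi_i=T_i/T(w)>0$ belongs to $e+L$ and satisfies (8). This proves the first part.

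If $T$ is not affine, choose $x_1,x_2,x_3\in J$ such that the points $(x_i,T_i)$ are not collinear. Choose $x_4$ with $u'''(x_4)>0$. Such a point exists, because $u'''\equiv0$ would make $T$ affine. For small $\delta>0$, let

$$q_1=q_2=q_3=(1-\delta^2)/3,\qquad q_4=\delta^2,\qquad w=q^Tx.$$

Set $\zeta_4=-1/\delta$, and determine $\zeta_1,\zeta_2,\zeta_3$ from

$$\sum_iq_iT_i\zeta_i=0,\qquad\sum_iq_i(x_i-w)\zeta_i=0,\qquad\sum_iq_i\zeta_i=1.$$

Non-collinearity makes this system non-singular, also in the limit $\delta\to0$. Since $q_4\zeta_4\to0$, its solution converges. Hence $\sigma=1/\sum_iq_iT_i\zeta_i^2$ converges to some $\sigma_0>0$.

Put $Z_i=(\sum_jq_jT_j)^{-1}+\sigma\zeta_i$ and $\xi_i=T_iZ_i$. Direct substitution gives

$$\sum_iq_i\xi_i=1,\qquad\sum_iq_iZ_i(x_i-w)=0,\qquad\sum_iq_iZ_i(\xi_i-1)=0.$$

Let $L=\operatorname{span}\{x-we,\ \xi-e\}$, and take $p_i$ proportional to $q_i/u'(x_i)$. Then $q\perp L$, so $L$ is a market and $x$ is optimal at $w$. Moreover, $\xi$ satisfies (8).

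As $\delta\to0$, the first three terms of the sum in (9) remain bounded, whereas $q_4\xi_4^3\sim-(\sigma_0T_4)^3/\delta$. Thus $V'''(w)<0$ for small $\delta$. ∎

### A.6. Proofs of Theorem 4 and Proposition 1

*Proof of Theorem 4.* Let $d=3$ in the polytope case and $d=2$ in the finite case. If $y^*\succeq^dy$ for all $y\in C$, then $V(w)=\mathbb E[u(w+y^*)]$ for every $u\in U^d$, and so $V\in U^d$.

Otherwise, some $u_0\in U^d$ strictly prefers another payoff to $y^*$ at $w=0$. After mollification we may assume that $u_0$ is smooth. Let $y^1,\dots,y^l$ be the other vertices of the polytope, or the other elements of the finite set, and put $\Delta_j=\mathbb E[y^*-y^j]>0$. In the two cases, respectively, define

$$\psi_j(w)=\frac{\mathbb E[u_0'(w+y^*)(y^j-y^*)]}{\Delta_j},\qquad\psi_j(w)=\frac{\mathbb E[u_0(w+y^j)-u_0(w+y^*)]}{\Delta_j}.$$

For $u(x)=u_0(x)+\kappa x$ with $\kappa\ge0$, the payoff $y^*$ is optimal at $w$ exactly when $\max_j\psi_j(w)\le\kappa$. Thus $\max_j\psi_j(0)>0$. Moreover, $\psi_j(w)\to-u_0'(\infty)\le0$ as $w\to\infty$.

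By Sard's theorem, choose $\kappa\in(0,\max_j\psi_j(0))$ that is a regular value of every $\psi_j$. Then $u\in U^d$. Let $w^*$ be the largest solution of $\max_j\psi_j(w)=\kappa$, and let $j$ attain the maximum there. Since $\psi_j<\kappa$ to the right of $w^*$, we have $\psi_j'(w^*)<0$. Hence, for some $c>0$ and all small $h>0$,

$$\Delta_j\big(\psi_j(w^*-h)-\kappa\big)\ge ch.$$

Let $f(w)=\mathbb E[u(w+y^*)]$. This function is smooth and equals $V$ on $[w^*,\infty)$.

In the finite case, choosing $y^j$ gives $V(w^*-h)\ge f(w^*-h)+ch$. Hence

$$V(w^*-h)-2V(w^*)+V(w^*+h)\ge ch-O(h^2)>0$$

for small $h$, and SSD screening is unsafe.

In the polytope case, choose $y^*+\theta(y^j-y^*)$ with $\theta\in[0,1]$. Taylor's theorem gives

$$V(w^*-h)\ge f(w^*-h)+\theta ch-B\theta^2$$

for a constant $B>0$. With $\theta=ch/(2B)$, the gain over $f$ is at least $c^2h^2/(4B)$. The third difference in (6) at $w=w^*-h$ is therefore at most $O(h^3)-c^2h^2/(4B)$. This is negative for small $h$, so TSD screening is unsafe.

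Under reinvestment, replace $w+y$ by $wy$ and start from $w=1$ instead of $w=0$. The set $U^3$ is invariant under positive rescaling of the argument, and $wy_i^*\to\infty$ as $w\to\infty$. The first-order gain is multiplied by $w^*-h$, which is bounded away from zero. The argument is otherwise unchanged. ∎

*Proof of Proposition 1.* Sufficiency holds because $V\in U^1$. For necessity, suppose that $X\succeq^1X'$ fails. Then $\mathbb P(X>t)<\mathbb P(X'>t)$ for some $t$ that is a value of neither variable. Choose $a$ below $t$ and below all values of $X$ and $X'$.

Let $u(x)=x-\exp(-K(x-a))$. Let the project pay $-2(t-a)$ with probability $\exp(-K(t-a))$, and $H>0$ otherwise. For $w>a$, as $K\to\infty$, rejection yields $w+o(1)$ and acceptance yields $w+H-\exp(-K(w-t))+o(1)$. Thus $V(w)\to w+H\mathbf 1_{\{w>t\}}$ at all values of $X$ and $X'$. Taking first $H$ and then $K$ large gives $\mathbb E[V(X)]<\mathbb E[V(X')]$. ∎

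### A.7. Proof of Theorem 5

Let $\mathcal X=\{r\lambda\mid\lambda\in\Lambda\}$, and let $I$ be a compact interval containing all current returns. Choose SSD-efficient vectors $x^1,\dots,x^l\in\mathcal X$ such that every SSD-efficient vector is within $\varepsilon/2$ of one of them. Put $F_j=\{x\in\mathcal X\mid\|x-x^j\|\ge\varepsilon/2\}$.

*Step 1: separation.* For each $j$ there is $v_j\in U^2$ with

$$\mathbb E[v_j(x^j)]>\max_{x\in F_j}\mathbb E[v_j(x)], \tag{10}$$

where the condition is vacuous if $F_j$ is empty. This is a form of the known link between efficiency and optimality (cf. Dybvig & Ross, 1982), and we include a short proof.

Suppose that no such function exists. Apply the minimax theorem to the probability measures on $F_j$ and the compact convex set of non-decreasing, concave, 1-Lipschitz functions on $I$ that vanish at $\min I$. It gives a measure $\nu$ with $\int\mathbb E[v(x)]\,d\nu(x)\ge\mathbb E[v(x^j)]$ for all $v\in U^2$.

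Mix $\nu$ equally with the point mass at $x^j$, and let $\bar x\in\mathcal X$ be the mean of the mixture. Jensen's inequality gives $\mathbb E[v(\bar x)]\ge\mathbb E[v(x^j)]$ for all $v\in U^2$. The inequality is strict for strictly concave $v$, because the mixture is not a point mass. This contradicts the efficiency of $x^j$.

*Step 2: a single later problem.* By Theorem 2, for each $j$ there are a later problem with a polytope $C_j$ and a linex function $u_j$ whose induced function $V_j$ satisfies (10) in place of $v_j$. Choose $B$ such that $[-B,B]$ contains every wealth level reachable from $I$ in these problems.

To the right of $B$, replace $u_j'$ by its tangent line at $B$, truncated at zero. The resulting $\tilde u_j\in U^3$ agrees with $u_j$ on $(-\infty,B]$. It is constant on $[D,\infty)$ for some $D>B$ common to all $j$.

Form one later problem with an untraded root and $l$ branches. Branch $k$ has probability proportional to $\delta^{l-k}$ and payoff set $C_k+k(B+D)e$. The overall payoff set is a product of polytopes.

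Consider the prudent decision maker with utility $\tilde u_j(x-j(B+D))$. For $w\in I$, the branches contribute to her induced utility function as follows:

- Branches $k>j$ contribute constants.
- Branch $j$ contributes $V_j(w)$.
- Branches $k<j$ contribute bounded functions that do not depend on $\delta$, with weights $\delta^{j-k}$ relative to branch $j$.

A positive affine transform of her induced utility function thus converges to $V_j$ uniformly on $I$ as $\delta\to0$. Fix $\delta$ so small that (10) holds for these induced functions for all $j$. Every optimal strategy of decision maker $j$ then has a current return vector at distance less than $\varepsilon/2$ from $x^j$.

*Step 3: efficiency.* Her optimal strategies form a non-empty compact set. Among them, choose one whose total wealth $W$ minimizes

$$\mathbb E[\exp(-W)]=\frac12\int_{\mathbb R}\mathbb E[(t-W)_+^2]\exp(-t)\,dt.$$

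A strategy that strictly dominates it in the sense of TSD would also be optimal for her, and would make this integral strictly smaller. The chosen strategy is therefore TSD-efficient. The triangle inequality completes the proof. ∎
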